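\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{\textbf{Generalized Degrees of Freedom and Approximate Capacity of the Interference Channel with Noisy Signal Cognitive Relays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal cognitive relay is usually assumed to know the transmit signals of the sources exactly. We determine how far this assumption can be weakened. We consider the two-user Gaussian interference channel with $M$ relays, each of which has one transmit antenna and observes each source non-causally through a separate noisy link. The channel gains are constant and known. We prove a converse for arbitrary relay functions and obtain the capacity region to within $25M^2$ bits per user, for all gains. For the symmetric channel with one relay, we give the generalized degrees of freedom (GDOF) in closed form in terms of the exponents $\alpha\neq1$, $\beta$ and $\gamma$ of the cross, relay and observation links. They are achieved by a memoryless relay that does not know the codebooks. As a consequence, wherever the zero forcing scheme of Chaaban and Sezgin improves on the channel without a relay, its GDOF can be retained if and only if $\gamma\geq\min\{\alpha,\max\{\beta,1-\alpha\}\}$.
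\end{abstract}

\section{Introduction}

A relay that knows in advance what two interfering sources will send can cancel their interference over the air. Sahin and Erkip \cite{SahErk} distinguished two forms of such knowledge. A message cognitive relay knows the messages, while a signal cognitive relay knows only the transmit signals.

Chaaban and Sezgin \cite{ChaSez} studied the generalized degrees of freedom (GDOF) of the symmetric interference channel (IC) with a signal cognitive relay. Their relay sends a fixed linear combination of the two signals, and their converse concerns relays of this form. Much of the gain over the IC comes from zero forcing, which uses exact copies of the signals. Exact knowledge is a strong assumption, since a single noiseless complex number can carry a whole message. The difference between knowing a signal and knowing a message is therefore best examined at finite precision.

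Message cognition has received more attention. Inner and outer bounds are given in \cite{SriVishJafSha,RTDG}, and the capacity region without cross links is found to within 3 bits in \cite{RTD}. Dytso, Rini, Devroye and Tuninetti \cite{DRDT} obtained a constant gap for part of the symmetric Gaussian channel, and left open moderately weak interference with weak relay links. In these works the knowledge of the relay is again perfect.

Noisy observations are treated in the literature on the interference relay channel. There the relay hears a superposition of the sources and acts strictly causally, and the symmetric GDOF are studied in \cite{ChaSez2,GheChaSez}. The upper bounds for that model rely on strict causality. Relays that may use current or future observations were introduced in \cite{ElGHasMam}, and Lee and Jafar \cite{LeeJaf} showed that they can increase the degrees of freedom of the IC.

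In this paper, each relay observes each transmit signal non-causally in Gaussian noise. We find the capacity region to within a constant gap for any number of relays and all channel gains. We then solve the symmetric GDOF problem with one relay, and deduce the least precision with which any relay can match the zero forcing GDOF of \cite{ChaSez}.

The achievable scheme is built from known parts. It combines Han--Kobayashi rate splitting \cite{HanKob,Tse} with partial decode-and-forward \cite{CovGam}, and takes its private covariance from the multiple antenna IC \cite{TelTse,KarVar}. For one relay it splits each message in four, as was done for cooperating transmitters in \cite{PraVis,WanTse}. The main contribution is the converse. From an arbitrary code it extracts a rate for each layer of this scheme, and it shows that after a bounded loss in total rate all the layers can be decoded.

Section \ref{Model} describes the model, and section \ref{Summary} states the results. Upper bounds are given in section \ref{UpperBounds} and matching schemes in section \ref{Schemes}. Section \ref{Conc} concludes the paper.

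\section{System Model}
\label{Model}
There are two sources, two receivers and $M\geq1$ relays. Throughout, $\{i,j\}=\{1,2\}$. In each channel use, receiver $i$ and relay $k$ observe
\begin{align*}
Y_i&=h_{ii}X_i+h_{ij}X_j+\sum_{k=1}^Mg_{ik}X_{r,k}+Z_i,\\
V_{ik}&=f_{ik}X_i+N_{ik},\qquad i=1,2,
\end{align*}
respectively. The noises are independent $\CN(0,1)$ variables, also across time. The gains are complex constants known to all nodes.

The messages $W_1$ and $W_2$ are independent and uniform. Source $i$ sends $X_i^n(W_i)$, and receiver $i$ decodes $W_i$ from $Y_i^n$. The signal $X_{r,k}^n$ is an arbitrary, possibly randomized, function of $(V_{1k}^n,V_{2k}^n)$. Every source and relay has average power at most $1$, other powers being absorbed in the gains. Achievable rates and the capacity region are defined as usual.

This definition lets a relay use the codebooks, which only strengthens the converse. We call a relay \emph{memoryless} if, in every channel use, it applies one fixed function to the current pair $(V_{1k},V_{2k})$, where the function does not depend on the block length or the codebooks. Such a relay is unaware of the codebooks, as required in \cite{ChaSez}.

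Logarithms are to base 2, $C(x)=\log(1+x)$ and $x^+=\max\{x,0\}$. For a vector $r$ and a set $S$ of its indices, $r(S)=\sum_{\ell\in S}r_\ell$.

\section{Main Result}
\label{Summary}
The symmetric channel has $M=1$, $h_{ii}=h_d$, $h_{ij}=h_c$, $g_{i1}=h_r$ and $f_{i1}=h_s$, with arbitrary phases and
\begin{align*}
|h_d|^2=\rho,\quad |h_c|^2=\rho^\alpha,\quad |h_r|^2=\rho^\beta,\quad |h_s|^2=\rho^\gamma,\qquad \alpha,\beta,\gamma\geq0.
\end{align*}
Here $\alpha$ and $\beta$ are as in \cite{ChaSez}. The new exponent $\gamma$ is the precision of the cognition: the relay sees about $\gamma\log\rho$ leading bits of each transmit symbol.

\begin{definition}
If $C_\Sigma(\rho)$ is the sum capacity, the GDOF per user is
\begin{align*}
d(\alpha,\beta,\gamma):=\lim_{\rho\to\infty}\frac{C_\Sigma(\rho)}{2\log\rho}.
\end{align*}
\end{definition}

We use the abbreviations
\begin{align*}
m=\max\{1,\alpha\},\quad \mu=\min\{\beta,\gamma\},\quad \nu=\min\{\alpha,\mu,(\beta+\gamma-\alpha)^+\}.
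\end{align*}

\begin{theorem}
\label{MainTheorem}
For $\alpha\neq1$, the GDOF of the symmetric channel is
\begin{align}
\label{formula}
d=\begin{cases}
\min\left\{\gamma,\frac{m+\beta}{2}\right\},&\mu\geq m,\\[1mm]
\min\left\{\max\{1,\mu\},\frac{\alpha+\nu}{2}\right\},&\mu<m,\ \alpha>1,\\[1mm]
\min\left\{\begin{array}{l}\max\{\alpha,1-\alpha+\mu\},\\ \max\{\alpha,1-\alpha\}+\nu,\ 1-\frac{\alpha-\nu}{2}\end{array}\right\},&\mu<m,\ \alpha<1.
\end{cases}
\end{align}
It is achieved by a memoryless relay.
\end{theorem}

At $\gamma=0$, this is the GDOF $d_{IC}$ of the channel without a relay \cite{Tse}. With exact cognition, the zero forcing scheme of \cite{ChaSez} achieves
\begin{align*}
d_{ZF}=m-(\alpha-\beta)^+.
\end{align*}
Theorem \ref{MainTheorem} tells us exactly how much precision this value requires.

\begin{corollary}
\label{Precision}
Let $\alpha\neq1$ and $d_{ZF}>d_{IC}$. Then $d(\alpha,\beta,\gamma)\geq d_{ZF}$ if and only if
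\begin{align*}
\gamma\geq\gamma^*:=\min\{\alpha,\max\{\beta,1-\alpha\}\}.
\end{align*}
\end{corollary}

We point out some consequences.
\begin{itemize}
\item When linear zero forcing is run on noisy observations, it forwards noise with power of order $\rho^{\alpha-\gamma}$, and so it needs $\gamma\geq\alpha$. If $\alpha\leq1/2$ or $\beta\geq\alpha$, no relay can do with less. Otherwise the precision can be lowered to $\max\{\beta,1-\alpha\}$, and no further.
\item If $\alpha\leq2$ and $\beta+\gamma\leq\alpha$, then $d=d_{IC}$. The relay gives no GDOF gain, even with unlimited look-ahead and knowledge of the codebooks.
\item Observed bits are worth less than bits chosen by the source. At $\alpha=1/2$ and $\beta=\gamma=1/4$ we have $d=d_{IC}=1/2$. Digital links with the same capacity $\frac14\log\rho$ would give $d_{ZF}=3/4$. Indeed, the zero forcing signals have power of order $\rho^{-1/4}$, and it suffices to describe them with distortion of order $\rho^{-1/2}$.
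\item A noisy nonlinear relay can beat the noiseless linear schemes. At $\alpha=0.8$ and $\beta=0.4$, the schemes of \cite{ChaSez} achieve $0.6$, whereas $d(0.8,0.4,0.8)=0.8$.
\end{itemize}

Theorem \ref{MainTheorem} follows from a result for the general channel, for which we need some more notation. Fix a user $i$. The vector $\vX_i=(X_i,X_{r,1},\dots,X_{r,M})^T$ reaches receivers $i$ and $j$ through the row vectors
\begin{align*}
\va_i=(h_{ii},g_{i1},\dots,g_{iM}),\qquad \vb_i=(h_{ji},g_{j1},\dots,g_{jM}).
\end{align*}
Give the relays the \emph{ranks} $1,\dots,M$ in increasing order of $|f_{ik}|$, breaking ties arbitrarily. The two users may rank the relays differently. Let $F_{i,t}=|f_{ik}|^2$ for the relay $k$ of rank $t$, and let $F_{i,0}=0$.

For $t=1,\dots,M+1$, let $D_{i,t}$ be the $(M+1)\times(M+1)$ diagonal matrix whose entry is $1/(1+F_{i,t-1})$ for the source, $1$ for each relay of rank at least $t$, and $0$ for the other relays. Put
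\begin{align*}
K_{i,t}=D_{i,t}-\frac{D_{i,t}\vb_i^\dagger\vb_iD_{i,t}}{1+\vb_iD_{i,t}\vb_i^\dagger}.
\end{align*}
Completing the square shows that, for every row vector $\va$,
\begin{align}
\label{square}
\va K_{i,t}\va^\dagger=\min_{\theta\in\mathbb{C}}\left[(\va-\theta\vb_i)D_{i,t}(\va-\theta\vb_i)^\dagger+|\theta|^2\right].
\end{align}
In particular, $0\preceq K_{i,t}\preceq D_{i,t}$ and $\vb_iK_{i,t}\vb_i^\dagger\leq1$.

User $i$ has $M+1$ \emph{tiers}. Tier $t$ consists of a \emph{common layer} with covariance $D_{i,t}$ and a \emph{private layer} with covariance $K_{i,t}$. We write $\Sigma_\ell$ for the covariance of layer $\ell$, and call $\va\Sigma_\ell\va^\dagger$ its power along $\va$. A \emph{decoder} is a set of layers together with a power $P_\ell$ for each of them. There are $2M+2$ decoders.
\begin{itemize}
\item For each user $i$, the relay $k$ of rank $t$ has a decoder. It contains the layers of user $i$ in tiers $1,\dots,t$, with their powers along $(f_{ik},0,\dots,0)$.
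\item The decoder of receiver $i$ contains all layers of user $i$, with their powers along $\va_i$, and the common layers of user $j$, with their powers along $\vb_j$.
\end{itemize}
A vector $r\geq0$ of layer rates is \emph{feasible} for a decoder if
\begin{align}
\label{mac}
r(S)\leq C(P(S))\quad\text{for every set $S$ of layers of the decoder.}
\end{align}
Let $\cR$ be the set of pairs $(R_1,R_2)$ for which there is an $r$ that is feasible for all decoders and whose entries for user $i$ add up to $R_i$. We say that a region is within $\Delta$ bits of another if, for each $(R_1,R_2)$ in the first, $((R_1-\Delta)^+,(R_2-\Delta)^+)$ lies in the second.

\begin{theorem}
\label{GapTheorem}
The following statements hold for every $M\geq1$ and all gains.
\begin{itemize}
\item[(a)] The capacity region is within $17M^2$ bits of $\cR$.
\item[(b)] $\cR$ is within $8M^2$ bits of the capacity region.
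\item[(c)] If $\Gamma\geq4$ bounds the squared magnitudes of all gains, then $\cR$ is within $O(\log\log\Gamma)$ bits of the region achieved by memoryless relays. The implied constant depends only on $M$.
\end{itemize}
\end{theorem}

The constants have not been optimized. Parts (a) and (b) also cover message cognition as the case of infinite precision, as explained at the end of Appendix \ref{UB}.

\section{Converse to Theorem \ref{MainTheorem}}
\label{UpperBounds}
The rate upper bound is Theorem \ref{GapTheorem}(a), which is proved in Appendix \ref{UB}. Here we translate it into GDOF. We first record a standard property of polymatroids \cite{Edm}, which is used in both directions.

\begin{lemma}
\label{Trim}
Let $0\leq x\leq y$ be rate vectors on the layers of a decoder, with $x$ feasible. There are a feasible $z$ with $x\leq z\leq y$ and a set $S$ such that $z(S)=C(P(S))$ and $z=y$ outside $S$. In particular, if $y$ violates each constraint (\ref{mac}) by at most $\Delta$, it can be made feasible by lowering its entries by at most $\Delta$ in total.
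\end{lemma}
\begin{proof}
Choose a feasible $z$ between $x$ and $y$ with the largest sum. Each $\ell$ with $z_\ell<y_\ell$ lies in a set whose constraint is tight. Since $C(P(\cdot))$ is submodular, the union $S$ of all tight sets is tight. For the last claim take $x=0$. The total reduction is then $y(S)-C(P(S))\leq\Delta$.
\end{proof}

\subsection{The Symmetric Linear Program}
\label{LP}
Consider the symmetric channel. By convexity, the largest sum rate in $\cR$ is attained with equal layer rates for the two users. After division by $\log\rho$, let $u$ and $p$ be the common and private rates of tier 1, and let $v$ and $q$ be those of tier 2. We also use these letters as names for the layers. At a given receiver, $u'$ and $v'$ denote the common layers of the other user, whose rates are $u$ and $v$.

The powers of $p$ at its own receiver and at the relay are
\begin{align*}
\frac{|h_d|^2+|h_r|^2+|h_r|^2|h_d-h_c|^2}{1+|h_c|^2+|h_r|^2}
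\quad\text{and}\quad
\frac{|h_s|^2(1+|h_r|^2)}{1+|h_c|^2+|h_r|^2}.
\end{align*}
The power of $q$ at its own receiver is $|h_d|^2/(1+|h_s|^2+|h_c|^2)$. Since $\alpha\neq1$, the term $|h_d-h_c|^2$ is of order $\rho^m$. With $\delta=(\alpha-\beta)^+$, the powers at a receiver therefore have the following exponents.
\begin{center}
\begin{tabular}{lccc}
\toprule
&own common&own private&interfering common\\
\midrule
Tier 1&$u:\ \max\{1,\beta\}$&$p:\ m-\delta$&$u':\ \max\{\alpha,\beta\}$\\
Tier 2&$v:\ 1-\gamma$&$q:\ 1-\max\{\alpha,\gamma\}$&$v':\ \alpha-\gamma$\\
\bottomrule
\end{tabular}
\end{center}
Let $d_{LP}$ be the maximum of $u+p+v+q$ over nonnegative rates subject to two conditions. First, the total rate of any set of these six layers is at most the positive part of its largest exponent. Second,
\begin{align}
\label{relayLP}
u+p\leq\gamma,\qquad p\leq(\gamma-\delta)^+.
\end{align}
After multiplication by $\log\rho$, these constraints differ from (\ref{mac}) by $O(1)$. By Lemma \ref{Trim}, the largest sum rate in $\cR$ is $2d_{LP}\log\rho+O(1)$. Thus Theorem \ref{GapTheorem} implies that $d=d_{LP}$, and that a memoryless relay achieves it. It remains to evaluate $d_{LP}$.

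\subsection{GDOF Upper Bounds}
Write $d=u+p+v+q$ at an optimal point. Note that $q\leq(1-\alpha)^+=m-\alpha$.

The four own layers have exponents at most $\max\{1,\beta\}$. Also $d=(u+p)+(v+q)\leq\gamma+(1-\gamma)^+$. Hence
\begin{align}
\label{single}
d\leq\max\{1,\mu\}.
\end{align}
The set of all six layers and the set $\{p,q\}$ give
\begin{align}
\label{zbound}
2d\leq\max\{m,\beta\}+(p+q),\qquad p+q\leq m-\delta.
\end{align}
If $\mu\geq m$, these bounds give the first line of (\ref{formula}). If $\alpha<\mu<m$, then $m=1$, $\nu=\alpha$ and (\ref{formula}) equals $1$, so (\ref{single}) suffices. From now on let $\mu\leq\alpha$ and $\mu<m$. We claim that
\begin{align}
\label{sumbound}
2d\leq 2m-\alpha+\nu.
\end{align}
If $\beta\leq\alpha$, then (\ref{relayLP}) and (\ref{zbound}) give
\begin{align*}
p+q\leq m-\alpha+\min\{\beta,(\gamma-\delta)^+\}=m-\alpha+\nu,
\end{align*}
and the claim follows from (\ref{zbound}). If $\beta>\alpha$, then $\nu=\gamma\leq\alpha$ and
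\begin{align*}
2d=2(u+p)+(v+v'+q)+q\leq2\gamma+(m-\gamma)+(m-\alpha).
\end{align*}
This proves (\ref{sumbound}), and with it the upper bound for $\alpha>1$.

For $\alpha<1$, we also have
\begin{align*}
d&=p+q+u'+v'\leq\max\{\alpha,1-\alpha+\beta\}&&\text{if }\beta\leq\alpha,\\
d&=(u+p)+(q+v')\leq\max\{\alpha,1-\alpha+\gamma\}&&\text{if }\gamma\leq\alpha,\\
d&=p+(q+u'+v')\leq\nu+\max\{\alpha,1-\alpha\}&&\text{if }\beta,\gamma\leq\alpha.
\end{align*}
The first two lines give $d\leq\max\{\alpha,1-\alpha+\mu\}$. If $\beta$ or $\gamma$ exceeds $\alpha$, then $\nu=\mu$, and this bound implies the bound in the third line. Together with (\ref{sumbound}), we have all three terms in the last line of (\ref{formula}).

\section{Achievability Proof for Theorem \ref{MainTheorem}}
\label{Schemes}
We prove parts (b) and (c) of Theorem \ref{GapTheorem}, and then give layer rates that attain (\ref{formula}).

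\subsection{Layered Decode-and-Forward (Theorem \ref{GapTheorem}(b))}
\label{DF}
Split each message into one part per layer. Layer $\ell$ has an independent random codebook whose symbols are i.i.d.\ $\CN(0,\Sigma_\ell/(4M))$ vectors. Each source sends the sum of the source coordinates of its layers. Each relay first decodes the layers in its two decoders from its non-causal observations. It then sends the sum of its own coordinates of these layers. Its coordinate in every other layer is zero.

No node sends more than $4M$ layers, so the power constraints hold after the usual arbitrarily small back-off, with a node staying silent if its word has too much energy.

Each decoder treats the layers outside it as noise. At the relay of rank $t$, these are at most $2M$ layers, each received with power at most
\begin{align*}
\frac{1}{4M}\cdot\frac{F_{i,t}}{1+F_{i,t}}\leq\frac1{4M}.
\end{align*}
At a receiver, they are the $M+1$ private layers of the other user, each with power at most $1/(4M)$ by (\ref{square}). The total noise power is thus at most $3/2$.

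By the random coding theorem for the Gaussian multiple access channel \cite[Ch.~4]{ElGKim}, the scheme achieves every $r$ that satisfies $r(S)\leq C(P(S)/(6M))$ at all decoders. A vector that is feasible in the sense of (\ref{mac}) violates these constraints by at most $\log(6M)$. Apply Lemma \ref{Trim}, with the scaled powers, to one decoder after another. The layers of a user occur in $M+2$ decoders, so the user loses at most $(M+2)\log(6M)\leq8M^2$ bits.

\subsection{Memoryless Relaying (Theorem \ref{GapTheorem}(c))}
We use the same scheme with block length one, as a modulation. Discrete inputs were used in a similar way to avoid decoding interference in \cite{DytTunDev}.

Let $r$ be feasible for all decoders, and put $\Lambda=\log\Gamma$ and $A=4M\Lambda$. Layer $\ell$ has a constellation of
\begin{align*}
n_\ell=\max\{1,\lfloor2^{r_\ell}/\Lambda^2\rfloor\}
\end{align*}
independent $\CN(0,\Sigma_\ell/A)$ points. The input $J_i$ of user $i$ is a uniformly distributed tuple of indices, one for each of its layers. Relays and receivers detect their layers by minimum distance. Each node forms its signal as in section \ref{DF}, but sends zero if the result has magnitude greater than $1$. The power constraints then hold for every choice of constellations.

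We bound the probability that some detection is wrong or some signal is replaced by zero. For this it suffices to consider the ideal system, in which all nodes send the intended signals. Each intended signal has mean square at most $4M/A$, so its magnitude exceeds $1$ with probability at most $1/\Lambda$.

Next, fix a decoder and a nonempty set $S$ of its layers. The number of tuples that are wrong exactly on $S$ is
\begin{align*}
\prod_{\ell\in S}(n_\ell-1)\leq\frac{2^{r(S)}}{\Lambda^2}\leq\frac{1+P(S)}{\Lambda^2}.
\end{align*}
Condition on the transmitted points and on the total noise $N$, for which $\mathbb{E}|N|^2\leq3/2$. A wrong tuple can be chosen only if its contribution from $S$, an independent $\CN(0,P(S)/A)$ variable, falls in a given disc of radius $|N|$. On average, this has probability at most
\begin{align*}
\min\left\{1,\frac{3A}{2P(S)}\right\}\leq\frac{2A}{1+P(S)}.
\end{align*}
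So $S$ contributes at most $2A/\Lambda^2=8M/\Lambda$. The total failure probability is $\epsilon=O(1/\Lambda)$, and we fix constellations that do at least this well.

The relays are now memoryless, and the channel from $(J_1,J_2)$ to $(Y_1,Y_2)$ is a memoryless IC. Outer codes that treat interference as noise achieve the rates $I(J_i;Y_i)$ \cite[Ch.~6]{ElGKim}, and the relay functions do not depend on these codes. By Fano's inequality,
\begin{align*}
I(J_i;Y_i)\geq(1-\epsilon)H(J_i)-1.
\end{align*}
Moreover, $R_i-(2M+2)(2\log\Lambda+1)\leq H(J_i)\leq R_i=O(\Lambda)$. Hence the loss is $O(\log\Lambda)$.

\subsection{Choice of the Layer Rates}
In this subsection, $d$ denotes the right side of (\ref{formula}). We exhibit a point of the linear program of section \ref{LP} with this value.

\subsubsection{$\mu\geq m$}
Take $p=m$, $u=d-m$ and $v=q=0$. Here $\delta=0$, the exponent of $p$ is $m$, and the exponents of $u$ and $u'$ are $\beta$. All constraints follow from $m\leq d\leq\gamma$ and $p+2u=2d-m\leq\beta$.

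\subsubsection{$\mu<m$}
A relay can attenuate its output and add noise to its observations. So the GDOF, and hence $d_{LP}$, is nondecreasing in $\beta$ and $\gamma$. Replacing $\beta$ and $\gamma$ by $\min\{\alpha,\beta\}$ and $\min\{\alpha,\gamma\}$ does not change (\ref{formula}) in the present case. We may therefore assume $\beta,\gamma\leq\alpha$. Then $\nu=(\beta+\gamma-\alpha)^+$, and the exponent of $p$ is $m-\alpha+\beta$. Take
\begin{align*}
q=m-\alpha,\quad p=\nu,\quad w=d-p-q,\quad u=\min\{w,\gamma-\nu\},\quad v=w-u.
\end{align*}
Every term of (\ref{formula}) is at least $m-\alpha+\nu$, so $w\geq0$. The constraints (\ref{relayLP}) hold by construction.

Of the layers $u$ and $u'$, the stronger has exponent $m$. The weaker has exponent $\omega$, where $\omega=\alpha$ if $\alpha<1$ and $\omega=\max\{1,\beta\}$ if $\alpha>1$. Of $v$ and $v'$, the stronger has exponent $m-\gamma$ and the weaker has exponent $\min\{1,\alpha\}-\gamma$. From (\ref{formula}) we obtain four facts.
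\begin{itemize}
\item[i)] The six rates add up to $2d-p-q\leq m$.
\item[ii)] $d\leq\max\{\omega,m-\alpha+\beta\}$.
\item[iii)] If $w>0$, then $q+w\leq\omega$. For $\alpha<1$ this follows from $1-\alpha<q+w=d-\nu\leq\max\{\alpha,1-\alpha\}$. For $\alpha>1$ it follows from $d\leq\omega$.
\item[iv)] If $v>0$, then $u+p=\gamma$ and $d>m-\alpha+\mu$. The first term of (\ref{formula}) then forces $d\leq\min\{1,\alpha\}$.
\end{itemize}
It suffices to check sets $S$ of layers with positive rates. If $p\in S$, then $\nu=\beta+\gamma-\alpha$. We use the first of the following cases that applies.
\begin{itemize}
\item $S$ contains the stronger of $u,u'$. Its rate is at most $m$ by i).
\item $S$ contains the stronger of $v,v'$. By i) and iv), its rate is at most $m-\gamma$ if $p\notin S$, and at most $m-\gamma+\nu=m-\alpha+\beta$ if $p\in S$.
\item $S$ contains the weaker of $u,u'$. Its rate is at most $q+w$ if $p\notin S$, and at most $d$ if $p\in S$. Use iii) and ii), respectively.
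\item $S$ contains the weaker of $v,v'$. By iv), its rate without $p$ is at most $d-\gamma\leq\min\{1,\alpha\}-\gamma$. With $p$, it is at most $\min\{1,\alpha\}-\alpha+\beta\leq m-\alpha+\beta$.
\item $S\subseteq\{p,q\}$. Here $q=(1-\alpha)^+$ and $p+q\leq m-\alpha+\beta$.
\end{itemize}
In each case, the rate of $S$ is at most its largest exponent. This completes the proof of Theorem \ref{MainTheorem}.

\subsection{The Required Precision (Corollary \ref{Precision})}
Put $b=\min\{\alpha,\beta\}$, so that $d_{ZF}=m-\alpha+b$. Since $d$ is nondecreasing in $\gamma$ and $\gamma^*\leq\alpha$, it suffices to consider $\gamma\leq\alpha$. Then $\mu=\min\{b,\gamma\}$ and $\nu=(b+\gamma-\alpha)^+$.

Let $\alpha>1$, so that $\gamma^*=d_{ZF}=b$. The second line of (\ref{formula}) applies, since it agrees with the first when $\mu=\gamma=\alpha$. Thus $d\geq b$ if and only if $\max\{1,\mu\}\geq b$ and $\nu\geq2b-\alpha$. Both conditions hold for $\gamma\geq b$. The assumption $d_{ZF}>d_{IC}=\min\{1,\alpha/2\}$ means that $b>1$ or $2b>\alpha$, and so one of the conditions fails for $\gamma<b$.

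Let $\alpha<1$. The last two terms of (\ref{formula}) are both at least $d_{ZF}$ if and only if
\begin{align*}
\nu\geq\nu^*:=\max\{b-(2\alpha-1)^+,\,2b-\alpha\}.
\end{align*}
The assumption $d_{ZF}>d_{IC}=\min\{\max\{\alpha,1-\alpha\},1-\alpha/2\}$ means that $\nu^*>0$. Hence $\nu\geq\nu^*$ is equivalent to
\begin{align*}
\gamma\geq\alpha-b+\nu^*=\max\{\min\{\alpha,1-\alpha\},b\}=\gamma^*.
\end{align*}
In that case $\mu=b$, so the first term is at least $d_{ZF}$ as well. This proves the corollary.

\section{Conclusion}
\label{Conc}
We found the capacity region of the two-user Gaussian IC with noisy signal cognitive relays to within a gap that depends only on the number of relays. For the symmetric channel with one relay and $\alpha\neq1$, this gives the GDOF at every precision, and the least precision at which the zero forcing gain of \cite{ChaSez} survives. Look-ahead and knowledge of the codebooks add no GDOF to those of a memoryless relay.

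Our schemes use a separate observation of each source. The upper bounds also apply to a relay that hears only $f_1X_1+f_2X_2+N$, since this signal can be formed from separate observations with gains $\sqrt2f_1$ and $\sqrt2f_2$. We do not claim that the bounds are tight for that model.

\begin{appendix}
\section{Proof of Theorem \ref{GapTheorem}(a)}
\label{UB}
Fix a code of length $n$ from a sequence of codes that achieves $(R_1,R_2)$. We omit the superscript $n$. Mean squares are averaged over the block, and $\kappa=\log(M+2)$.

\subsection{The Layer Rates of a Code}
Let $[V_{ik}]$ be $V_{ik}$ with each symbol rounded to the nearest Gaussian integer. Let $Q$ consist of all the remainders $V_{ik}-[V_{ik}]$ and of any randomness used by the relays.

Each remainder symbol lies in a unit square. Given $W_i$, the remainder symbols of user $i$ are independent. By Poisson summation, each has a conditional density bounded by $(\sum_{l\in\mathbb{Z}}e^{-\pi^2l^2})^2<2^{0.001}$. Their joint differential entropy is therefore at most $0$, and at least $-0.001Mn$ given $W_i$. The rest of $Q$ is independent of these symbols and $W_i$. Hence $I(W_i;Q)\leq0.001Mn$, and Fano's inequality gives
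\begin{align}
\label{fano}
nR_i\leq I(W_i;Y_i|Q)+0.001Mn+n\epsilon_n,
\end{align}
where $\epsilon_n\to0$. \emph{From now on, all entropies and mutual informations are conditioned on $Q$, and all estimates may use $Q$.}

For $0\leq t\leq M$, let $U_{i,t}$ be the collection of the $[V_{ik}]$ for the relays of rank at most $t$. Let
\begin{align*}
\Omega_i=U_{i,M+1}=(W_i,U_{i,M}),\qquad\Omega=(\Omega_1,\Omega_2).
\end{align*}
These variables are discrete with finite entropy. Given $Q$, the variables $\Omega_1$ and $\Omega_2$ are independent, and $\Omega$ determines all transmit signals.

We assign to the common and the private layer in tier $t$ of user $i$ the rates
\begin{align*}
\frac1nI(U_{i,t};Y_j|U_{i,t-1},\Omega_j)\quad\text{and}\quad\frac1nH(U_{i,t}|U_{i,t-1},Y_j,\Omega_j),
\end{align*}
respectively, and call the resulting vector $r$. By the chain rule, for $1\leq t\leq s\leq M+2$,
\begin{align}
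\label{chain1}
n\,r(\text{all layers of user $i$ in tiers }1,\dots,t-1)&=H(U_{i,t-1}|\Omega_j),\\
\label{chain2}
n\,r(\text{its common layers in tiers }t,\dots,s-1)&=I(U_{i,s-1};Y_j|U_{i,t-1},\Omega_j).
\end{align}

We will often use the following consequence of the Gaussian maximum entropy bound. Let $Y=A+\sqrt\lambda Z$, where $A$ is a function of $(\Omega,Q)$, and $Z$ is i.i.d.\ $\CN(0,1)$ and independent of $(\Omega,Q,G)$. If $A$ can be estimated from $G$ with mean square error at most $\sigma^2$, then
\begin{align}
\label{maxent}
I(\Omega;Y|G)\leq nC(\sigma^2/\lambda).
\end{align}

\subsection{The Layer Bound}
The covariances of the layers arise in the converse as bounds on estimation errors.

\begin{lemma}
\label{Estimate}
Let $1\leq t\leq M+1$, and let $\va$ be a row vector. There are estimates
\begin{itemize}
\item[(a)] of $X_i$ from $U_{i,t-1}$, with mean square error at most $1/(1+F_{i,t-1})$;
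\item[(b)] of $\va\vX_i$ from $(U_{i,t-1},\Omega_j)$, with error at most $(M+1)\va D_{i,t}\va^\dagger$;
\item[(c)] of $\va\vX_i$ from $(U_{i,t-1},\Omega_j,Y_j)$, with error at most $(M+1)\va K_{i,t}\va^\dagger$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), use the estimate $0$ if $t=1$. Otherwise let $k$ be the relay of rank $t-1$, whose observation $V_{ik}$ is known. The estimate $f_{ik}^*V_{ik}/(1+F_{i,t-1})$ has error $(X_i-f_{ik}^*N_{ik})/(1+F_{i,t-1})$, which satisfies the bound.

For (b), the relays of rank less than $t$ have both observations known, so their signals are known exactly. Estimate the other relay signals by $0$, and $X_i$ as in (a). Each coordinate of the resulting error vector $\vE$ has mean square at most the corresponding entry of $D_{i,t}$. The Cauchy--Schwarz inequality now gives (b).

For (c), we have $Y_j=h_{jj}X_j+\vb_i\vX_i+Z_j$, so $\vb_i\vE+Z_j$ is known. Add $\theta(\vb_i\vE+Z_j)$ to the estimate in (b). The error becomes $(\va-\theta\vb_i)\vE-\theta Z_j$. Since $Z_j$ is independent of $\vE$, its mean square is at most $M+1$ times the bracket in (\ref{square}). Minimizing over $\theta$ gives (c).
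\end{proof}

The next lemma shows that an arbitrary code behaves like a layered one. If the noise is strong enough to hide a set of layers, then the information that gets through is essentially at most the rate of the other layers.

\begin{lemma}
\label{Layer}
Let $T$ be a set of layers of user $i$, and let $T^c$ be the set of its other layers. Suppose that $\lambda\geq1$ and $\va\Sigma_\ell\va^\dagger\leq\lambda$ for all $\ell\in T$. Let $\tilde Y=\va\vX_i+\sqrt\lambda\tilde Z$, where $\tilde Z$ is fresh i.i.d.\ $\CN(0,1)$ noise. Then
\begin{align*}
I(\Omega_i;\tilde Y|\Omega_j)\leq n\,r(T^c)+2n\kappa.
\end{align*}
\end{lemma}
\begin{proof}
Let $t$ be the first tier with a layer in $T$, and let $s$ be the first tier whose common layer is in $T$. If there is no such tier, the index is set to $M+2$. Then $t\leq s$. The set $T^c$ contains all layers of the tiers before $t$, and the common layers of tiers $t,\dots,s-1$. By (\ref{chain1}) and (\ref{chain2}),
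\begin{align}
\label{complement}
n\,r(T^c)\geq H(U_{i,t-1}|\Omega_j)+I(U_{i,s-1};Y_j|U_{i,t-1},\Omega_j).
\end{align}
On the other hand, the chain rule gives
\begin{align*}
I(\Omega_i;\tilde Y|\Omega_j)\leq{}&H(U_{i,t-1}|\Omega_j)+I(U_{i,s-1};\tilde Y|U_{i,t-1},\Omega_j)\\
&+I(\Omega_i;\tilde Y|U_{i,s-1},\Omega_j).
\end{align*}
The last term is zero if $s=M+2$. Otherwise $\va D_{i,s}\va^\dagger\leq\lambda$, and the term is at most $n\kappa$ by Lemma \ref{Estimate}(b) and (\ref{maxent}).

The middle term is zero if $t=s$. If $t<s$, it is at most
\begin{align*}
I(U_{i,s-1};Y_j|U_{i,t-1},\Omega_j)+I(\Omega_i;\tilde Y|U_{i,t-1},\Omega_j,Y_j).
\end{align*}
In this case the private layer of tier $t$ is in $T$, so $\va K_{i,t}\va^\dagger\leq\lambda$. By Lemma \ref{Estimate}(c) and (\ref{maxent}), the second summand is at most $n\kappa$. Comparing with (\ref{complement}) proves the lemma.
\end{proof}

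\subsection{The Relay Bound}
Let $k$ be the relay of rank $t$ for user $i$, and let $S$ be a set of layers of its decoder. We show that
\begin{align}
\label{relaybound}
r(S)\leq C(P(S))+2\kappa+6M.
\end{align}
Put $\lambda=1+P(S)$ and $\tilde Y=f_{ik}X_i+\sqrt\lambda\tilde Z$. The layers in tiers after $t$ have power less than $1$ along $(f_{ik},0,\dots,0)$. So Lemma \ref{Layer} applies to the set $T$ that consists of $S$ and all these layers. Using (\ref{chain1}),
\begin{align*}
n\,r(S)+n\,r(T^c)=H(U_{i,t}|\Omega_j)&\leq I(\Omega_i;\tilde Y|\Omega_j)+H(U_{i,t}|\tilde Y)\\
&\leq n\,r(T^c)+2n\kappa+H(U_{i,t}|\tilde Y).
\end{align*}

To bound the last entropy, suppose that a sequence $V$ can be estimated from $G$ with mean square error at most $2\lambda'$, where $\lambda'\geq1$. The same estimate approximates $[V]$ with error at most $(\sqrt{2\lambda'}+1/\sqrt2)^2\leq9\lambda'/2$. Adding independent noise that is uniform on the unit square converts the entropy of $[V]$ into a differential entropy. Thus
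\begin{align*}
H([V]|G)\leq n\log\left(\pi e\left(\tfrac92\lambda'+\tfrac16\right)\right)\leq n(\log\lambda'+6).
\end{align*}
Now $\tilde Y$ estimates $V_{ik}$ with error $1+\lambda\leq2\lambda$. The pair $([V_{ik}],Q)$ determines $V_{ik}$. For each relay $k'$ of lower rank, $(f_{ik'}/f_{ik})V_{ik}$ estimates $V_{ik'}$ with error at most $2$, where we take $0/0=0$. Hence $H(U_{i,t}|\tilde Y)\leq n(\log\lambda+6t)$, and (\ref{relaybound}) follows.

\subsection{The Receiver Bounds}
Consider the decoder of receiver $i$. Let $B$ be a set of common layers of user $j$. Let $s$ be the first tier that occurs in $B$, with $s=M+2$ if $B$ is empty, and put $G=U_{j,s-1}$. By (\ref{chain2}) for user $j$,
\begin{align}
\label{interf}
n\,r(B)\leq I(\Omega_j;Y_i|G,\Omega_i).
\end{align}
If $B$ is not empty, then $\vb_jD_{j,s}\vb_j^\dagger\leq P(B)$. Lemma \ref{Estimate}(b) for user $j$ and (\ref{maxent}) therefore give
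\begin{align}
\label{commonbound}
r(B)\leq C(P(B))+\kappa.
\end{align}

Now let $T$ be any set of layers of user $i$. We show that
\begin{align}
\label{receiverbound}
R_i\leq C(P(T\cup B))+r(T^c)-r(B)+3\kappa+1+0.001M+\epsilon_n.
\end{align}
Put $\lambda=1+P(T\cup B)$ and $\tilde Y=\va_i\vX_i+\sqrt\lambda\tilde Z$. Then
\begin{align*}
I(W_i;Y_i)+n\,r(B)&\stackrel{(a)}{\leq}I(\Omega_i;Y_i|G)+I(\Omega_j;Y_i|G,\Omega_i)\\
&=I(\Omega;Y_i|G)\\
&\leq I(\Omega_j;\tilde Y|G)+I(\Omega_i;\tilde Y|\Omega_j)+I(\Omega;Y_i|\tilde Y,G)\\
&\stackrel{(b)}{\leq}I(\Omega_j;\tilde Y|G,\Omega_i)+I(\Omega_i;\tilde Y|\Omega_j)+I(\Omega;Y_i|\tilde Y,G).
\end{align*}
Both (a) and (b) use that $G$ is a function of $\Omega_j$, which is independent of $\Omega_i$. Step (a) also uses (\ref{interf}). We bound the three terms in turn.

The first term is zero if $B$ is empty. Otherwise, $X_i$ is known from $\Omega_i$, and the remaining signal in $\tilde Y$ is $\va\vX_j$ with $\va=(0,g_{i1},\dots,g_{iM})$. Since $\va D_{j,s}\va^\dagger\leq\vb_jD_{j,s}\vb_j^\dagger\leq\lambda$, Lemma \ref{Estimate}(b) for user $j$ and (\ref{maxent}) bound this term by $n\kappa$.

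The second term is at most $n\,r(T^c)+2n\kappa$ by Lemma \ref{Layer}.

For the third term, $h_{ij}X_j$ can be estimated from $G$ with error at most $P(B)\leq\lambda-1$. This follows from Lemma \ref{Estimate}(a) if $B$ is not empty, and $X_j$ is known exactly otherwise. Adding $\tilde Y$ gives an estimate of $Y_i-Z_i$ with error at most $2\lambda-1$. By (\ref{maxent}), the term is at most $n\log(2\lambda)$.

Substituting these bounds in (\ref{fano}) proves (\ref{receiverbound}).

\subsection{Combining the Bounds}
Lowering rates never creates a violation of (\ref{mac}). For each user, apply the last part of Lemma \ref{Trim} at each of the $M$ relays, using (\ref{relaybound}). Then apply it to the common layers of that user alone at the other receiver, using (\ref{commonbound}). We obtain $\bar r\leq r$ that is feasible for all these constraints, and each user loses at most
\begin{align*}
\Delta_0=M(2\kappa+6M)+\kappa
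\end{align*}
in total.

Next, apply the first part of Lemma \ref{Trim} at receiver $i$. Take $y=\bar r$, and let $x$ equal $\bar r$ on the common layers of user $j$ and zero on the layers of user $i$. We obtain a feasible vector that still equals $\bar r$ on the common layers of user $j$. Call its part on the layers of user $i$ the vector $z_i$, and write the tight set as $T\cup B$. The entries of $z_i$ add up to
\begin{align*}
C(P(T\cup B))-\bar r(B)+\bar r(T^c)&\geq C(P(T\cup B))-r(B)+r(T^c)-\Delta_0\\
&\geq R_i-\Delta_0-3\kappa-1-0.001M-\epsilon_n,
\end{align*}
where the last step is (\ref{receiverbound}).

Do this for both receivers, starting each time from $\bar r$. Since $(z_1,z_2)\leq\bar r$, the vector $(z_1,z_2)$ is feasible for all decoders. Finally, $\kappa\leq M\log3$, so the loss per user is at most
\begin{align*}
6M^2+(2M+4)\kappa+1+0.001M+\epsilon_n\leq16.6M^2+\epsilon_n.
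\end{align*}
This is less than $17M^2$ for large $n$. As $\cR$ is closed under lowering rates, Theorem \ref{GapTheorem}(a) follows. \qed

\medskip
\noindent\textbf{Message cognition.} If a relay knows $W_i$, give it $|f_{ik}|=\infty$ in the ranking and in $D_{i,t}$, and delete its decoder for user $i$. In the proof above, replace its $[V_{ik}]$ by $W_i$ and omit the remainder. Lemma \ref{Estimate}(a) then holds with zero error whenever $F_{i,t-1}=\infty$, and the other steps are unchanged, as is section \ref{DF}. So Theorem \ref{GapTheorem}(a) and (b) hold in this case too.
\end{appendix}

\end{document}
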